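\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\def\rr{{\mathbb R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A multilevel trust-region method with a bounded number of iterations per level for nonsmooth optimal control with noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

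\begin{abstract}
Multilevel trust-region methods for nonconvex, nonsmooth problems come with the same $\mathcal O(\epsilon^{-2})$ iteration bound as single-level methods. Multigrid efficiency is usually proved only near a solution that is assumed to be nondegenerate. We show that noise in the data makes such assumptions unnecessary. We consider sparse optimal control of semilinear elliptic equations in two and three dimensions, with a target perturbed by white noise of any fixed positive amplitude. Almost surely, a trust-region method reaches an $\epsilon$-stationary point from every initial guess in $\mathcal O(\log(1/\epsilon))$ iterations. Its multilevel version performs a bounded number of iterations on each level, however many levels there are. It therefore approximates a stationary point of the continuous problem at the cost of a bounded number of PDE solves on the finest mesh. The iteration bounds are uniform, in probability, in the Tikhonov parameter and include the bang-off-bang case, where it is zero. We assume no second-order condition, strict complementarity, or structural condition on the adjoint state. An example shows that the logarithmic bound fails without noise.
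\end{abstract}

\section{Introduction}

This paper bounds the work that a multilevel trust-region method needs for the nonsmooth, nonconvex optimal control problem
\begin{equation}\label{obj}
\begin{aligned}
&\text{minimize } \tfrac12\|u-w\|_2^2+\tfrac{\alpha}{2}\|z\|_2^2+\beta\|z\|_1\quad\text{over } z_a\le z\le z_b,\\
&\text{subject to } -\Delta u+u^3=z\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{aligned}
\end{equation}
and for a class of problems containing it. Here $\Omega\subset\rr^d$ with $d\in\{2,3\}$, $z_a<0<z_b$, $\alpha\ge0$ and $\beta>0$. The target $w=w_0+\sigma\xi$ is an arbitrary bounded function plus Gaussian white noise of amplitude $\sigma>0$.

Baraldi, Hinterm\"uller and Wang~\cite{bhw} recently combined the proximal trust-region method of~\cite{bk} with the recursive multilevel methods of~\cite{gst,gk}. Problem~\eqref{obj}, with a small $\alpha$ and Gaussian noise in the target, is one of their test cases. They observe that coarse levels save time. Their complexity bound, however, is $\mathcal O(\epsilon^{-2})$, as for a single level. The adaptive method of~\cite{abkk} builds on the same trust-region framework. For general functions with Lipschitz gradient the exponent $2$ cannot be improved~\cite{cdhs}. The question is thus whether the control problem has enough structure to give \emph{multigrid efficiency} in the sense of Brandt~\cite{brandt}: an accurate solution for the price of boundedly many fine-level iterations, from any initial guess.

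The fast rates in the literature are local or conditional. For multigrid methods see~\cite{bs}. The mesh independence of semismooth Newton methods~\cite{hu} holds near a regular solution, and the error estimates for~\eqref{obj} in~\cite{chw} assume a second-order sufficient condition. For $\alpha=0$ one usually also assumes a bound on the measure of the set where the optimal adjoint state is close to a switching value~\cite{ww,cww}. Under the resulting growth condition, conditional gradient methods converge linearly for convex problems~\cite{dunn,kw}. None of these conditions controls how long a descent method lingers near other stationary, or nearly stationary, points.

Perturbations are known to remove degeneracy. The classical statement is the Sard--Smale theorem~\cite{smale}, and~\cite{dl} is a nonsmooth counterpart in finite dimensions. Dom\'inguez Corella and Wachsmuth~\cite{dw} show that a generic linear perturbation of an affine control problem has a bang-bang strict global minimizer. These results do not bound iteration counts. Smoothed analysis~\cite{st} does, and Cortild and Cartis~\cite{cc} develop it for continuous optimization by adding a random Wishart quadratic to the objective. We use only the noise in the data, and we allow the initial guess and the steps to depend on that noise in any way.

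The paper makes three contributions.
\begin{enumerate}
\item We prove a global $\mathcal O(\log(1/\epsilon))$ iteration bound in function space. For $\alpha>0$ it also holds on every mesh, with a mesh-independent constant (Theorem~\ref{thm:single}).
\item We give a multilevel method that performs at most $C$ iterations on each level, with $C$ independent of the number of levels and of $\alpha\in[0,1]$ (Theorem~\ref{thm:multi}). This is the main result.
\item We prove the two global facts behind these bounds. The measure condition holds for the adjoint states of \emph{all} feasible controls at once (Theorem~\ref{thm:occ}). Moreover, for every $\epsilon$, the set of \emph{all} $\epsilon$-stationary points is covered by a fixed number of $L^1$-balls of radius $\mathcal O(\epsilon)$ (Theorem~\ref{thm:cover}).
\end{enumerate}
The first of these facts is an instance of regularization by noise. It is inspired by results on one-parameter processes~\cite{bb,davie,cg} and uses the moment method for local times~\cite{berman,xiao}. The second combines a Lyapunov--Schmidt reduction with the Hardy--Littlewood maximal inequality. The idea of measuring nearly critical sets by covering numbers is due to Yomdin~\cite{yomdin}.

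The results concern stationary points of the noisy problem, not global minimizers. The amplitude $\sigma$ stays fixed as the mesh is refined, and our constants grow very quickly as $\sigma\to0$. Our algorithm differs from that of~\cite{bhw}, and no result of that paper is used.

Section~\ref{sec:prelim} contains the setting and the trust-region step, and Section~\ref{sec:alg} the multilevel algorithm. Section~\ref{sec:near} describes the nearly stationary points. The complexity bounds follow in Section~\ref{sec:global}, and Section~\ref{sec:example} treats $\sigma=0$. Two technical proofs are in Appendix~\ref{app}.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing, and $|U|$ for the Lebesgue measure of $U$. We set $H\coloneqq2-d/2$. Constants $c,C>0$ may depend on the data in Assumption~\ref{ass} other than $g$, on the algorithmic parameters, and on the parameters of the statement being proved. They never depend on the level, the initial guess or the choice of trial steps.

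\section{Preliminaries}\label{sec:prelim}

We replace $u^3$ in~\eqref{obj} by $N(u)$, and the control cost and constraints by $\phi(z)\coloneqq\int_\Omega g(z)\,dx$.

\begin{assumption}[Conditions on the problem]\label{ass}\leavevmode
\begin{enumerate}
\item $\Omega\subset\rr^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, $w_0\in L^\infty(\Omega)$ and $\sigma>0$. The noise $(\xi(\psi))_{\psi\in L^2(\Omega)}$ is centered Gaussian with covariance $\langle\psi,\psi'\rangle$.
\item $N\in C^2(\rr)$ satisfies $N(0)=0$, $N'\ge0$ and $|N(t)|\le C(1+|t|^3)$.
\item $g:\rr\to[0,\infty]$ is closed and convex with $g(0)=0$. For given $\beta,M>0$, every $t\in\dom g$ satisfies $|t|\le M$ and $\beta|t|\le g(t)\le M$.
\item The levels $i=0,1,\dots$ are nested, shape-regular, quasi-uniform simplicial meshes of $\Omega$ with mesh size comparable to $2^{-i}$. Level $i$ has $n_i$ cells.
\end{enumerate}
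\end{assumption}

One value of $M$ covers~\eqref{obj} for all $\alpha\in[0,1]$. The feasible set $Z\coloneqq\dom\phi$ is closed in $L^1(\Omega)$ and $\phi$ is continuous on it, because $g$ is continuous on the compact interval $\dom g$.

\subsection{Convex analysis}

For $q\in L^\infty(\Omega)$ let $\phi^*(q)\coloneqq\int_\Omega g^*(q)\,dx$. Let $\partial\phi^*(q)\subset Z$ be the nonempty set of measurable $v$ with $v(x)\in\partial g^*(q(x))$ a.e. The Fenchel--Young gap is
\[
\Gamma(z,q)\coloneqq\phi(z)+\phi^*(q)-\langle q,z\rangle=\max_{v\in Z}\ \langle q,v-z\rangle+\phi(z)-\phi(v)\ \ge0,
\]
and the maximum is attained on $\partial\phi^*(q)$.

\begin{definition}
A function $p\in L^\infty(\Omega)$ is \emph{$\Lambda$-regular} if $\|v'-v\|_1\le\Lambda\|q-p\|_\infty$ for all $q\in L^\infty(\Omega)$, $v\in\partial\phi^*(p)$ and $v'\in\partial\phi^*(q)$.
\end{definition}

If $g$ is $\alpha$-strongly convex, every $p$ is $|\Omega|/\alpha$-regular. In general, regularity follows from a measure condition, by an argument familiar from bang-bang control~\cite{ww,cww}.

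\begin{lemma}\label{lem:convex}
\textup{(a)} The function $p$ is $2M\Theta$-regular if
\begin{equation}\label{measure}
|\{x\in\Omega:|p(x)-t|<\delta\}|\le\Theta\delta\qquad\text{for all }|t|\ge\beta,\ \delta>0.
\end{equation}
\textup{(b)} If $p$ is $\Lambda$-regular and $v\in\partial\phi^*(p)$, then for all $z\in Z$ and $q\in L^\infty(\Omega)$,
\begin{equation}\label{growth}
\|z-v\|_1\le2\sqrt\Lambda\,\Gamma(z,p)^{1/2},\qquad
\bigl|\Gamma(z,q)^{1/2}-\Gamma(z,p)^{1/2}\bigr|\le2\sqrt\Lambda\,\|q-p\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=\|q-p\|_\infty$, $v\in\partial\phi^*(p)$ and $v'\in\partial\phi^*(q)$.

(a) The function $g^*$ is $M$-Lipschitz and vanishes on $[-\beta,\beta]$. So the measure $\pi=(g^*)''$ has mass at most $2M$ and is carried by $\{|t|\ge\beta\}$. We have $|v'(x)-v(x)|\le\pi([p(x)-\delta,p(x)+\delta])$. Integration gives $\|v'-v\|_1\le\int|\{|p-t|\le\delta\}|\,d\pi(t)\le2M\Theta\delta$.

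(b) By convexity, $0\le\phi^*(q)-\phi^*(p)-\langle q-p,v\rangle\le\langle q-p,v'-v\rangle\le\Lambda\delta^2$. With $\gamma=\Gamma(z,p)^{1/2}$ this reads
\[
0\le\Gamma(z,q)-\gamma^2-\langle q-p,v-z\rangle\le\Lambda\delta^2 .
\]
The choice $q=p+\delta\sign(z-v)$ gives $\delta\|z-v\|_1\le\gamma^2+\Lambda\delta^2$ for all $\delta>0$, which is the first claim. For general $q$ we then obtain $\gamma(\gamma-2\sqrt\Lambda\delta)\le\Gamma(z,q)\le(\gamma+\sqrt\Lambda\delta)^2$, which implies the second.
\end{proof}

\subsection{The hierarchy of objectives}

The index $i=\infty$ denotes the continuous problem and is usually omitted. Let $T=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions, and let $T_i$ be its Galerkin approximation by continuous piecewise linear elements. These operators are symmetric and positive semidefinite on $L^2(\Omega)$. By $W^{2,2}$-regularity on convex domains~\cite{grisvard} and the standard interpolation, inverse and $L^2$ error estimates~\cite{ciarlet},
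\begin{equation}\label{fe}
\|T\psi\|_{C^\lambda(\overline\Omega)}\le C_\lambda\|\psi\|_2\quad(0<\lambda<H),\qquad
\|(T-T_i)\psi\|_\infty\le C2^{-Hi}\|\psi\|_2 .
\end{equation}
Write $T_i\psi(x)=\langle G_i(x,\cdot),\psi\rangle$ and let $X_i(x)\coloneqq\sigma\xi(G_i(x,\cdot))$. We use continuous versions of these fields; see Lemma~\ref{lem:pde}. For $|z|\le M$ define the state $u_i=u_i(z)$, the adjoint state $p_i=p_i(z)$ and the objective by
\begin{gather}
u_i=T_i\bigl(z-N(u_i)\bigr),\qquad p_i=X_i+T_ib_i,\quad b_i\coloneqq w_0-u_i-N'(u_i)p_i,\label{adjoint}\\
f_i(z)\coloneqq\tfrac12\|u_i-w_0\|_2^2-\langle X_i,z-N(u_i)\rangle,\qquad F_i\coloneqq f_i+\phi .\notag
\end{gather}
The last pairing is the pathwise version of $\sigma\xi(u_i)$. Thus $f_i$ is the tracking term of~\eqref{obj}, with the (infinite) part that does not depend on $z$ removed.

Let $Z_i\subset Z$ consist of the controls that are piecewise constant on level $i$. Let $R_i$ be cellwise averaging, with $R_\infty=I$. By Jensen's inequality, $\phi(R_iz)\le\phi(z)$.

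\begin{lemma}\label{lem:pde}
Let $|z|,|z'|\le M$ and $0\le i\le\infty$.

\textup{(a)} Let $X_i$ be replaced by any $Y\in C(\overline\Omega)$ with $\|Y\|_\infty\le\Theta$. Then $f_i'(z)s=-\langle p_i(z),s\rangle$, and $p_i\in C(\overline\Omega)$ depends continuously on $(z,Y)\in L^1(\Omega)\times C(\overline\Omega)$. There is $L=L(\Theta)$ that bounds $\|u_i\|_\infty$, $\|p_i\|_\infty$, $\|b_i\|_\infty$ and $\sup_Z|F_i|$, and
\[
\|u_i(z)-u_i(z')\|_2+\|p_i(z)-p_i(z')\|_\infty\le L\|z-z'\|_1 .
\]
\textup{(b)} Let $0<\lambda<H$. There is an almost surely finite random variable $D$, not depending on $z$, $i$ or $g$, that bounds $\|X\|_{C^\lambda}$, $\|X_i\|_\infty$ and $\|p(z)\|_{C^\lambda}$, and
\[
\|R_ip_i(z)-p(z)\|_\infty+\|R_ip(z)-p(z)\|_\infty\le D2^{-\lambda i}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:pde}. Our stationarity measure is the square root of the conditional gradient gap,
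\[
h_i(z)\coloneqq\Gamma\bigl(z,R_ip_i(z)\bigr)^{1/2},\qquad z\in Z_i .
\]
It vanishes exactly at the stationary points of $F_i$ on $Z_i$. It also dominates the proximal gradient measure of~\cite{bk,bhw}. Indeed, inserting $v=\Prox_{t\phi}(z+tR_ip_i(z))$ in the definition of $\Gamma$ gives $t^{-1}\|v-z\|_2\le t^{-1/2}h_i(z)$.

For $z,z'\in Z_i$, Lemma~\ref{lem:pde}(a) gives $F_i(z')-F_i(z)\ge-h_i(z)^2-\frac L2\|z'-z\|_1^2$. By symmetry,
\begin{equation}\label{values}
|F_i(z)-F_i(z')|\le\max\{h_i(z),h_i(z')\}^2+\tfrac L2\|z-z'\|_1^2 .
\end{equation}

\subsection{Trial steps and their acceptance}

Fix parameters $\eta_1,\gamma_1\in(0,1)$, $\kappa_{\rm fcd}\in(0,1]$ and $\kappa_B,\mu_{\max}>0$. At a point $z\in Z_i$ with $h_i(z)>0$ we use the model
\[
m(s)\coloneqq-\langle p_i(z),s\rangle+\tfrac12B(s,s)+\phi(z+s)-\phi(z),
\]
where $B$ is any bilinear form with $|B(s,s)|\le\kappa_B\|s\|_1^2$, for instance $B=0$. As in~\cite{clr}, the radius $\Delta=\mu h_i(z)$ is proportional to the stationarity measure. Choose $v\in Z_i\cap\partial\phi^*(R_ip_i(z))$, which is a cellwise operation, and set
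\[
\tau\coloneqq\min\Bigl\{1,\ \frac{h_i(z)^2}{\kappa_B\|v-z\|_1^2},\ \frac{\Delta}{\|v-z\|_1}\Bigr\}.
\]
A \emph{trial step} is any $s$ with
\begin{equation}\label{fcd}
z+s\in Z_i,\qquad\|s\|_1\le\Delta,\qquad-m(s)\ge\tfrac12\kappa_{\rm fcd}\,\tau\,h_i(z)^2 .
\end{equation}
By convexity of $\phi$, the Cauchy step $s=\tau(v-z)$ satisfies $m(s)\le-\tau h_i(z)^2+\frac12\kappa_B\tau^2\|v-z\|_1^2$, and hence~\eqref{fcd}. It is a generalized conditional gradient step~\cite{blm}. Formally, it is the spectral Cauchy point of~\cite{bk2,bhw} with an infinite proximal parameter.

\begin{algorithm}[ht]
\caption{Trust-region step on level $i$}\label{alg:step}
\begin{algorithmic}[1]
\State \textbf{Require:} $z\in Z_i$ with $h_i(z)>0$, and the current $\mu\in(0,\mu_{\max}]$.
\State Compute a trial step $s$ for $\Delta=\mu h_i(z)$, and $\rho=(F_i(z)-F_i(z+s))/(-m(s))$.
\State If $\rho<\eta_1$, set $\mu\gets\gamma_1\mu$ and go to line 2.
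\State Set $z\gets z+s$, replace $\mu$ by any value in $[\mu,\mu_{\max}]$, and return.
\end{algorithmic}
\end{algorithm}

The factor $\mu$ starts at $\mu_{\max}$ and is kept from call to call. The \emph{single-level method} on level $i$ calls Algorithm~\ref{alg:step} until $h_i(z)\le\epsilon$.

\begin{lemma}\label{lem:step}
Consider a sequence of calls of Algorithm~\ref{alg:step}, possibly on different levels. Suppose that $\|X_i\|_\infty\le\Theta$ and $\|v-z\|_1\le\kappa_{\rm dir}h_i(z)$ in each call. Then each call computes at most $C$ trial steps and returns a point $z^+$ with
\[
F_i(z)-F_i(z^+)\ge c\,h_i(z)^2,\qquad\|z^+-z\|_1\le\mu_{\max}h_i(z).
\]
\end{lemma}

\begin{proof}
Since $\mu\le\mu_{\max}$, the hypothesis gives $\tau\ge c\mu$, so $-m(s)\ge c\mu h_i(z)^2$. The actual and predicted reductions differ by at most $\frac12(L+\kappa_B)\mu^2h_i(z)^2$. Hence $|\rho-1|\le C\mu$, and a step is accepted whenever $\mu$ is below a constant $\mu_*>0$. It follows that $\mu\ge\min\{\mu_{\max},\gamma_1\mu_*\}$ at all times. This gives all three claims.
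\end{proof}

\section{The multilevel trust-region algorithm}\label{sec:alg}

Fix $\kappa\in(0,H)$ and the tolerances $\epsilon_i\coloneqq2^{-\kappa i}$. An iterate may reach a fine level close to a saddle point and leave it only there, so nested iteration alone is not enough for our purpose. We also return to the coarser level when the stationarity measure exceeds that level's tolerance. Similar tests appear in~\cite{brandt,gst,bhw}.

\begin{algorithm}[ht]
\caption{Multilevel trust-region method with finest level $r$}\label{alg:ml}
\begin{algorithmic}
\State \textbf{Step 0: Initialization.} Choose $z\in Z_0$. Set $i=0$, $\mu=\mu_{\max}$, and $k_j=0$ for all $j$.
\State \textbf{Step 1: Stationarity.} Compute $\hat h=h_i(z)$.
\State \textbf{Step 2: Ascent.} If $\hat h\le\epsilon_i$ and $i=r$, return $z$. If $\hat h\le\epsilon_i$ and $i<r$, set $i\gets i+1$ and go to Step 1.
\State \textbf{Step 3: Trust-region step.} Update $z$ and $\mu$ by Algorithm~\ref{alg:step} on level $i$.
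\State \textbf{Step 4: Descent.} If $k_i<i$ and $\hat h>\epsilon_{i-1}$, set $z\gets R_{i-1}z$, $k_i\gets k_i+1$ and $i\gets i-1$. In either case go to Step 1.
\end{algorithmic}
\end{algorithm}

An \emph{iteration on level $i$} begins with Step 1 on that level and lasts until the next Step 1. The counter $k_i$ limits the number of descents from level $i$. It prevents cycling on levels that are too coarse to be informative, and we shall see that it is inactive on all fine levels. The algorithm needs none of the constants in the analysis.

\section{Nearly stationary points}\label{sec:near}

\subsection{Level sets of the adjoint states}

By~\eqref{adjoint}, every adjoint state is the same rough field $X$ plus a smoother function that depends on the control. The next result says that no such function can flatten $X$. It is proved in Appendix~\ref{app:occ}.

\begin{proposition}\label{prop:occ}
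Let $U\subset\Omega$ be a finite union of closed dyadic cubes. For $A>0$ let $\mathcal Q_A$ be the set of functions $q$ that are $C^1$ near $U$ and satisfy $\|\nabla q\|_{C^{1/2}(U)}\le A$. Almost surely, for every $A$,
\[
\sup_{q\in\mathcal Q_A}\ \sup_{\delta>0}\ \delta^{-1}\bigl|\{x\in U:|X(x)+q(x)|\le\delta\}\bigr|<\infty .
\]
\end{proposition}

\begin{theorem}\label{thm:occ}
Almost surely there is $\Theta<\infty$ such that $p(z)$ satisfies~\eqref{measure} for every $z$ with $|z|\le M$.
\end{theorem}

\begin{proof}
Fix a realization for which Lemma~\ref{lem:pde}(b) holds and Proposition~\ref{prop:occ} holds for each of the countably many sets $U$. The functions $p(z)$ vanish on $\partial\Omega$ and are uniformly H\"older continuous. So one set $U$ contains $\{|p(z)|\ge\beta/2\}$ for all $z$.

We have $p(z)-t=X+q$ with $q=Tb-t$ and $\|b\|_\infty\le L$. The interior $W^{2,6}$ estimate~\cite[Theorem 9.11]{gt} and the embedding $W^{2,6}\subset C^{1,1/2}$ give $q\in\mathcal Q_A$, with $A$ independent of $z$ and $t$. If $|t|\ge\beta$ and $\delta\le\beta/2$, the set in~\eqref{measure} lies in $U$ and Proposition~\ref{prop:occ} applies. If $\delta>\beta/2$, its measure is at most $2|\Omega|\delta/\beta$.
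\end{proof}

\subsection{A covering property}

\begin{definition}
Let $K\in\mathbb N$. Level $i$ has \emph{property $(\mathrm C_K)$} if, for every $\epsilon>0$, the set $\{z\in Z_i:h_i(z)\le\epsilon\}$ contains no $K+1$ points with pairwise $L^1$-distances greater than $K\epsilon$.
\end{definition}

In that case the set is covered by $K$ closed balls of radius $K\epsilon$.

\begin{theorem}\label{thm:cover}
For $\Theta\ge1$ and $\eta\in(0,1)$ there is $K$, independent of $i$ and $g$, with the following property. Let $0\le i\le\infty$. Let $E\subset C(\overline\Omega)$ be a Borel set such that, whenever $X_i$ is replaced by some $Y\in E$, we have $\|Y\|_\infty\le\Theta$ and $R_ip_i(z)$ is $\Theta$-regular for all $z\in Z_i$. Then:
\begin{enumerate}
\item the probability that $X_i\in E$ and $(\mathrm C_K)$ fails on level $i$ is at most $\eta$;
\item almost surely on $\{X_i\in E\}$, there is no sequence $z_n\to\bar z$ in $Z_i$ with $h_i(\bar z)=0$ and $\|z_n-\bar z\|_1>n\,h_i(z_n)$ for all $n$.
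\end{enumerate}
\end{theorem}

\begin{proof}
The function $h_i$ is continuous in $(z,Y)$. So both exceptional sets of fields $Y$ are projections of Borel sets in Polish spaces, and are universally measurable~\cite[Theorem 21.10]{kechris}. We may therefore estimate their probabilities by conditioning.

\emph{Reduction to finite dimension.} Let $(e_j)$ be an orthonormal basis of $L^2(\Omega)$. Let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_J$, which we identify with $\rr^J$. The number $J$ is fixed below. Write
\[
X_i=X^\perp+T_ia,\qquad a\coloneqq\sigma\sum_{j\le J}\xi(e_j)e_j .
\]
Then $a\sim\mathcal N(0,\sigma^2I_J)$ is independent of $X^\perp$. Fix $X^\perp$ and let
\[
\mathcal A\coloneqq\{(z,a)\in Z_i\times\rr^J:X^\perp+T_ia\in E\},
\]
which we may assume to be nonempty. For $(z,a)\in\mathcal A$ let $p$, $b$ and $h$ be the values of $p_i(z)$, $b_i$ and $h_i(z)$ for the field $X^\perp+T_ia$. Set $\zeta\coloneqq a+\Pi b$. Primes refer to a second element of $\mathcal A$.

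By~\eqref{growth} and $\Theta$-regularity,
\begin{equation}\label{zz}
\|z-z'\|_1\le2\sqrt\Theta\,(h+h')+\Theta\|p-p'\|_\infty .
\end{equation}
With Lemma~\ref{lem:pde}(a) this gives $\|b-b'\|_2\le C_1(h+h'+\|p-p'\|_\infty)$, where $C_1$ does not depend on $J$. On the other hand,
\[
p-p'=T_i(\zeta-\zeta')+T_i(I-\Pi)(b-b').
\]
Each $T_i:L^2(\Omega)\to C(\overline\Omega)$ is compact, so $T_i(I-\Pi)\to0$ in norm as $J\to\infty$. This convergence is uniform in $i$, because $T_i\to T$ in norm by~\eqref{fe}. Fix $J$ so that all these norms are at most $1/(2C_1)$. Then $\|p-p'\|_\infty\le C|\zeta-\zeta'|+h+h'$. Since $a-a'=\zeta-\zeta'-\Pi(b-b')$, we arrive at
\begin{equation}\label{reduced}
\|z-z'\|_1+|a-a'|\le C_2\bigl(|\zeta-\zeta'|+h+h'\bigr).
\end{equation}

\emph{A Lipschitz map.} Define $\Phi:\rr^J\to\rr^J$ by a variant of McShane's extension formula,
\[
\Phi_j(y)\coloneqq\inf_{(z',a')\in\mathcal A}\bigl(a_j'+C_2|y-\zeta'|+C_2h'\bigr).
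\]
For $(z,a)\in\mathcal A$ we have $\Phi_j(\zeta)\le a_j+C_2h$ by definition, and $\Phi_j(\zeta)\ge a_j-C_2h$ by~\eqref{reduced}. Thus $\Phi$ is finite, it is Lipschitz with constant $C_3=\sqrt JC_2$, and
\begin{equation}\label{Phi}
|\Phi(\zeta)-a|\le C_3h\qquad\text{for all }(z,a)\in\mathcal A .
\end{equation}
The map $\Phi$ depends on $X^\perp$ but not on $a$.

\emph{Item 1.} Choose $\rho_0$ with $\mathbb P(|a|>\rho_0)\le\eta/2$. For $|a|\le\rho_0$ we have $|\zeta|\le\rho_1\coloneqq\rho_0+L|\Omega|^{1/2}$. Denote open balls in $\rr^J$ by $\mathbb B$, and let $\nu$ be the image under $\Phi$ of Lebesgue measure on $\mathbb B(0,2\rho_1)$.

Let $K\ge4C_2$. Suppose that $|a|\le\rho_0$, that $X^\perp+T_ia\in E$, and that $\epsilon$ and $z_0,\dots,z_K$ violate $(\mathrm C_K)$. By~\eqref{reduced}, the points $\zeta_0,\dots,\zeta_K$ have pairwise distances greater than $2\epsilon$. In particular $\epsilon<\rho_1$. The balls $\mathbb B(\zeta_l,\epsilon)$ are thus disjoint and lie in $\mathbb B(0,2\rho_1)$. By~\eqref{Phi}, $\Phi$ maps them into $\mathbb B(a,2C_3\epsilon)$. Therefore
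\[
\mathcal M\nu(a)\coloneqq\sup_{t>0}\frac{\nu(\mathbb B(a,t))}{|\mathbb B(a,t)|}>\frac{K}{(2C_3)^J}.
\]
The maximal inequality~\cite[Theorem 7.4]{rudin} states that $|\{\mathcal M\nu>t\}|\le3^J\nu(\rr^J)/t$. The density of $a$ is at most $(2\pi\sigma^2)^{-J/2}$. So the set of such $a$ has probability at most $C/K$, uniformly in $X^\perp$. It remains to take $K\ge2C/\eta$.

\emph{Item 2.} By Rademacher's theorem and the area formula~\cite[Chapter 3]{eg}, $\Phi$ maps the set where it has no invertible derivative onto a null set. Let $a$ lie outside this null set, with $X^\perp+T_ia\in E$, and let $z_n\to\bar z$ with $h_i(\bar z)=0$. Then $\zeta_n\to\bar\zeta$, and $\Phi(\bar\zeta)=a$ by~\eqref{Phi}. Hence $\Phi'(\bar\zeta)$ is invertible, and
$|\zeta_n-\bar\zeta|=\mathcal O(|\Phi(\zeta_n)-a|)=\mathcal O(h_i(z_n))$.
Now~\eqref{reduced} gives $\|z_n-\bar z\|_1=\mathcal O(h_i(z_n))$.
\end{proof}

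\begin{corollary}\label{cor:good}
For $\eta\in(0,1)$ and $\lambda\in(0,H)$ there are numbers $\Lambda,K,D_0$, independent of $g$, such that the following event has probability at least $1-\eta$:
\begin{equation}\label{good}
p(z)\text{ is $\Lambda$-regular for all }z\in Z,\qquad(\mathrm C_K)\text{ holds on level }\infty,\qquad D\le D_0 .
\end{equation}
Almost surely, the set $\mathcal S$ of stationary points of $F$ is finite and nonempty, and there is a finite $C'$, depending on $\xi$ and $g$, such that
\begin{equation}\label{eb}
\dist_{L^1}(z,\mathcal S)\le C'h(z)\qquad\text{for all }z\in Z .
\end{equation}
\end{corollary}

\begin{proof}
Let $E_\Theta$ be the set of $Y$ with $\|Y\|_\infty\le\Theta$ for which all $p(z)$ with $|z|\le M$ satisfy~\eqref{measure}. It is closed by Fatou's lemma and does not depend on $g$. By Theorem~\ref{thm:occ}, $\mathbb P(X\in E_\Theta)\to1$ as $\Theta\to\infty$. The first claim now follows from Lemma~\ref{lem:convex}(a) and item 1 of Theorem~\ref{thm:cover}.

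By the direct method $F$ has a minimizer, so $\mathcal S\ne\emptyset$. Letting $\epsilon\to0$ in $(\mathrm C_K)$ shows that $\mathcal S$ has at most $K$ points. If~\eqref{eb} fails, there are $z_n$ with $\dist_{L^1}(z_n,\mathcal S)>n\,h(z_n)$. Then $h(z_n)\to0$, because $Z$ is bounded. By Lemma~\ref{lem:pde}(b), $p(z_n)$ converges uniformly along a subsequence. By~\eqref{zz}, the same subsequence of $(z_n)$ converges in $L^1$, and its limit is stationary. Item 2 of Theorem~\ref{thm:cover}, applied for all $\Theta\in\mathbb N$, excludes this almost surely.
\end{proof}

\section{Global complexity}\label{sec:global}

The usual $\mathcal O(\epsilon^{-2})$ bound divides the whole range of $F$ by the decrease per step. Property $(\mathrm C_K)$ shows that the values of $F$ at $\epsilon$-stationary points fill only $K$ intervals of length $\mathcal O(\epsilon^2)$.

\begin{lemma}\label{lem:count}
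Suppose that level $i$ has property $(\mathrm C_K)$, and let $\theta,\epsilon>0$. Let $z_1,\dots,z_n\in Z_i$ satisfy $h_i(z_l)\le\epsilon$ for all $l$ and $F_i(z_l)-F_i(z_{l+1})\ge\theta\epsilon^2$ for $l<n$. Then $n\le K\bigl(1+(1+2LK^2)/\theta\bigr)$.
\end{lemma}

\begin{proof}
The points lie in $K$ balls of radius $K\epsilon$. By~\eqref{values}, the values at points in one ball differ by at most $(1+2LK^2)\epsilon^2$. Any two of the values differ by at least $\theta\epsilon^2$.
\end{proof}

In the next two theorems the exceptional event may depend on $g$, while the constant does not. Neither depends on the initial guess or the trial steps. Since $\eta$ is arbitrary, both bounds also hold almost surely with a finite random constant.

\begin{theorem}\label{thm:single}
Let Assumption~\ref{ass} hold and let $\eta\in(0,1)$. There is $C$ such that, with probability at least $1-\eta$, the single-level method on level $\infty$ stops after at most $C\log(1/\epsilon)$ trial steps, for every initial guess and every $\epsilon\in(0,\frac12]$.

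If $g$ is $\alpha$-strongly convex with $\alpha>0$, the same statement holds for each finite level $i$, with $C$ depending on $\alpha$ but not on $i$.
\end{theorem}

\begin{proof}
With probability at least $1-\eta$, we have $\|X_i\|_\infty\le D_0$, all $R_ip_i(z)$ are $\Lambda$-regular, and $(\mathrm C_K)$ holds on the level in question. For $i=\infty$ this is Corollary~\ref{cor:good}. In the strongly convex case regularity is automatic, and we use Lemma~\ref{lem:pde}(b) and Theorem~\ref{thm:cover} with a ball for $E$.

By~\eqref{growth}, Lemma~\ref{lem:step} applies with $\kappa_{\rm dir}=2\sqrt\Lambda$. Also $h_i\le C_0$ on $Z_i$, since $g$, $z$ and $p_i$ are bounded. The objective decreases along the iteration. So by Lemma~\ref{lem:count}, for each $j\ge0$ at most $C$ calls of Algorithm~\ref{alg:step} start at a point with $2^{-j-1}C_0<h_i(z)\le2^{-j}C_0$. Only $\mathcal O(\log(1/\epsilon))$ values of $j$ occur, and each call computes at most $C$ trial steps.
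\end{proof}

\begin{remark}
The proof applies to every method that decreases $F_i$ by $c\,h_i(z)^2$ per step. For $\alpha>0$ this includes the proximal gradient method with step size $t\le1/(L|\Omega|)$. Comparing its step with $z+\tau(v-z)$ for $\tau=\alpha t/(1+\alpha t)$ shows that the decrease is at least $\tau h_i(z)^2$.
\end{remark}

We now come to the main result.

\begin{theorem}\label{thm:multi}
Let Assumption~\ref{ass} hold, let $0<\kappa<2-d/2$ and let $\eta\in(0,1)$. There is $C$ such that the following holds with probability at least $1-\eta$. For every $r$ and every initial guess, Algorithm~\ref{alg:ml} performs at most $C$ iterations and computes at most $C$ trial steps on each level $i\le r$. Its output satisfies $h(z)\le C2^{-\kappa r}$.
\end{theorem}

\begin{proof}
Fix $\lambda\in(\kappa,H)$, work on the event~\eqref{good}, and set $\delta_i\coloneqq D_02^{-\lambda i}$. Then $\delta_i\le\delta_{i-1}\le C\epsilon_i$ and $\delta_{i-1}/\epsilon_i\to0$. By~\eqref{growth} and Lemma~\ref{lem:pde}(b),
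\begin{equation}\label{hh}
|h_i(z)-h(z)|\le2\sqrt\Lambda\,\delta_i\qquad\text{for }z\in Z_i .
\end{equation}
This gives the claim on the output. In Step 3 we have $\hat h=h_i(z)>\epsilon_i$, so
\[
\|v-z\|_1\le2\sqrt\Lambda\,h(z)+\Lambda\delta_i\le C\hat h .
\]
Hence Lemma~\ref{lem:step} applies, and it suffices to count iterations.

\emph{On fine levels the continuous objective decreases.} Let Step 3 on level $i\ge1$ lead from $z$ to $z^+$. The step is piecewise constant, so the derivative of $f_i-f$ along it is $\langle p-R_ip_i,z^+-z\rangle$. Therefore
\[
F(z)-F(z^+)\ge c\hat h^2-\delta_i\mu_{\max}\hat h .
\]
Suppose that Step 4 then replaces $z^+$ by $R_{i-1}z^+=z^++e$. Choose $\tilde v\in Z_{i-1}\cap\partial\phi^*(R_{i-1}p(z))$. Regularity of $p(z)$ gives
\[
\|z^+-\tilde v\|_1\le\mu_{\max}\hat h+2\sqrt\Lambda\,h(z)+\Lambda\delta_{i-1}\le C\hat h .
\]
Since $R_{i-1}$ fixes $\tilde v$ and has norm one on $L^1$, we get $\|e\|_1\le C\hat h$. Averaging does not increase $\phi$, and $R_{i-1}e=0$. Hence
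\[
F(z^++e)-F(z^+)\le-\int_0^1\bigl\langle(I-R_{i-1})\,p(z^++te),e\bigr\rangle\,dt\le C\delta_{i-1}\hat h .
\]
Because $\hat h>\epsilon_i$ and $\delta_{i-1}/\epsilon_i\to0$, there are constants $i_0\ge1$ and $c_0>0$ such that
\begin{equation}\label{dec}
\text{every iteration on a level $i\ge i_0$ that reaches Step 3 lowers $F$ by at least $c_0\epsilon_i^2$.}
\end{equation}
Iterations that end in Step 2 leave $z$ unchanged.

\emph{The counters are bounded.} Call a maximal sequence of consecutive iterations on levels $\ge i_0$ an \emph{epoch}. Every epoch except the last ends with a descent from level $i_0$. As $k_{i_0}\le i_0$, there are at most $i_0+1$ epochs. Within an epoch $F$ is nonincreasing.

Fix $i>i_0$ and an epoch. At each ascent from $i-1$ to $i$ we have $h(z)\le C\epsilon_i$ by~\eqref{hh}. Between two such ascents lies an iteration that descends from level $i$, and by~\eqref{dec} it lowers $F$ by $c_0\epsilon_i^2$. Lemma~\ref{lem:count}, applied on level $\infty$, shows that the epoch contains at most $C$ such ascents. Every descent from level $i$ is preceded by its own ascent from $i-1$ to $i$. Thus $k_i\le C(i_0+1)$ at all times. For $i\le i_0$ we have $k_i\le i_0$. So there is a constant $i_1>i_0$ such that $k_i<i_1$ for all $i$ at all times.

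\emph{Iterations on level $i$.} From now on, $k_i$ denotes the total number of descents from level $i$. Exactly $k_i$ iterations on level $i$ end with a descent. At most $k_{i+1}+1$ end with an ascent or with termination. It remains to count those that take a step and stay on level $i$.

If $i\ge i_1$, the test $k_i<i$ always succeeds. The remaining iterations therefore have $\hat h\le\epsilon_{i-1}$, and hence $h(z)\le C\epsilon_i$. By~\eqref{dec} and Lemma~\ref{lem:count}, each epoch contains at most $C$ of them.

If $i<i_1$, note that level $i$ is entered at most $k_i+k_{i+1}+1$ times. During one stay, each remaining iteration lowers $F_i$ by at least $c\epsilon_{i_1}^2$, and $|F_i|\le L$. So each stay contains at most $2L/(c\epsilon_{i_1}^2)$ of them. This completes the proof.
\end{proof}

Let $W_i$ be the cost of one state solve, one adjoint solve and one trial step on level $i$. For problem~\eqref{obj}, the Cauchy step with $B=0$ takes $\mathcal O(n_i)$ operations.

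\begin{corollary}
Suppose that $W_i/n_i$ is nondecreasing. Almost surely there is a finite $C'$ such that, for every $r$ and every initial guess, Algorithm~\ref{alg:ml} costs at most $C'W_r$ in total and returns a control $z$ with
\[
\|z-\bar z\|_1\le C'2^{-\kappa r},\qquad|F(z)-F(\bar z)|\le C'4^{-\kappa r}
\]
for some stationary point $\bar z$ of the continuous problem.
\end{corollary}

\begin{proof}
The numbers $n_i$ grow geometrically, so $\sum_{i\le r}W_i\le CW_r$. Now combine Theorem~\ref{thm:multi} with~\eqref{eb} and~\eqref{values}.
\end{proof}

The order $\kappa$ may be any order at which Lemma~\ref{lem:pde}(b) approximates the adjoint state. For $d=2$ the control error is thus of almost first order in the mesh size.

\section{An example without noise}\label{sec:example}

Theorem~\ref{thm:single} is false for $\sigma=0$, even for a linear state equation.

\begin{proposition}
Let $\sigma=0$, $N=0$, and $g(t)=\beta|t|$ with domain $[-1,1]$. There is $w_0\in C(\overline\Omega)$ such that, for all small $\epsilon$, some initial guess forces the single-level method on level $\infty$ to take at least $c\epsilon^{-1/2}$ steps, whichever trial steps it uses.
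\end{proposition}

\begin{proof}
Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on a ball $U$. Set $\bar z=\frac12\mathbf 1_U$, $\bar p=\beta\chi$ and $w_0=T\bar z-\Delta\bar p$. Then $p(z)=\bar p-T^2(z-\bar z)$ and
\[
F(z)-F(\bar z)=\tfrac12\|T(z-\bar z)\|_2^2+\Gamma(z,\bar p),\qquad\Gamma(z,\bar p)=\beta\int_\Omega(|z|-\chi z)\,dx .
\]
Fix a small nonzero $\psi\in C_c^\infty(U)$, and let $e=-\omega^{-2}\Delta(\psi\cos(\omega x_1))$ for large $\omega$. Then
\[
\|e\|_\infty\le\tfrac12,\qquad\|e\|_2\ge c,\qquad\|Te\|_2\le C\omega^{-2},\qquad\|\Delta e\|_2\le C\omega^2 .
\]
Start at $z_0=\bar z+e$, where $\Gamma(z_0,\bar p)=0$. All iterates satisfy $F(z)-F(\bar z)\le C\omega^{-4}$. Hence
$h(z)^2\le\Gamma(z,\bar p)+2|\Omega|\,\|p(z)-\bar p\|_\infty\le C\omega^{-2}$,
and every step has $L^1$-length at most $C/\omega$.

If $h(z)\le\epsilon$, convexity gives $F(z)-F(\bar z)\le\epsilon^2$. Then
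$|\langle z-\bar z,e\rangle|\le\|T(z-\bar z)\|_2\|\Delta e\|_2\le C\epsilon\omega^2$.
Take $\omega=c_1\epsilon^{-1/2}$, with $c_1$ so small that this is at most $\frac12\|e\|_2^2$. Since $\langle z_0-\bar z,e\rangle=\|e\|_2^2$, we obtain $\|z-z_0\|_1\ge\|e\|_2^2$. Covering this distance takes at least $c\omega$ steps.
\end{proof}

\section{Conclusion}

For sparse semilinear elliptic control with white noise in the target, the $\mathcal O(\epsilon^{-2})$ bound improves to $\mathcal O(\log(1/\epsilon))$. A hierarchy of meshes reduces the work further, to a bounded number of PDE solves on the finest mesh. Both statements are global and hold without Tikhonov regularization.

The bounds are asymptotic. The constant $K$ from our proof is exponential in the reduced dimension $J$, so it does not predict iteration counts for a given small $\sigma$. We do not know whether a polynomial dependence on $1/\sigma$ is possible. Smooth noise, partial observation, and the Burgers and neural network examples of~\cite{bhw} are not covered.

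\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:pde}}\label{app:pde}

By~\eqref{fe} and symmetry, $T_i$ is bounded from $L^2$ to $L^\infty$ and from $L^1$ to $L^2$, uniformly in $i$. Testing the state equation with $u_i$ bounds $\|\nabla u_i\|_2$. This bounds $\|u_i\|_6$, then $\|N(u_i)\|_2$, and then $\|u_i\|_\infty$.

Suppose that $0\le a\le C$ and $e+T_i(ae)=y$. Pairing with $ae$ gives $\|\sqrt a\,e\|_2\le\|\sqrt a\,y\|_2$. Hence $\|e-y\|_\infty\le C\|y\|_2$, and so
\begin{equation}\label{res}
\|e\|_2\le C\|y\|_2,\qquad\|e\|_\infty\le C\|y\|_\infty .
\end{equation}
By the Fredholm alternative, the equation for $e$ is uniquely solvable.

(a) Estimate~\eqref{res} with $a=N'(u_i)$ bounds $p_i$, and hence $b_i$. The bound on $F_i$ is then clear. Drop the index $i$ on $u$ and $p$, and let primes refer to $(z',Y')$. Write $N(u)-N(u')=a(u-u')$ with $0\le a\le C$. Then
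\begin{align*}
(u-u')+T_i\bigl(a(u-u')\bigr)&=T_i(z-z'),\\
(p-p')+T_i\bigl(N'(u)(p-p')\bigr)&=Y-Y'-T_i\bigl(u-u'+(N'(u)-N'(u'))p'\bigr).
\end{align*}
Now~\eqref{res} gives the Lipschitz bounds and the continuity. By the implicit function theorem, $u$ has a derivative $\dot u=T_iy$ in direction $s$, where $y=s-N'(u)\dot u$. Thus
\[
f_i'(z)s=\langle T_i(u-w_0)-Y,y\rangle=-\langle p+T_i(N'(u)p),y\rangle=-\langle p,s\rangle .
\]

(b) By~\eqref{fe}, $\Var(X(x)-X(x'))\le C_\lambda|x-x'|^{2\lambda}$ for all $\lambda<H$. By Kolmogorov's continuity theorem, $X$ has a version that lies in every $C^\lambda(\overline\Omega)$ with $\lambda<H$ and vanishes on $\partial\Omega$.

Also $\Var(X(x)-X_i(x))\le C4^{-Hi}$. Level $i$ has $\mathcal O(2^{di})$ nodes. Gaussian tails and the Borel--Cantelli lemma show that, almost surely, $|X-X_i|\le2^{-\lambda i}$ at all nodes for all large $i$. Comparing with the nodal interpolant of $X$ gives $\sup_i2^{\lambda i}\|X-X_i\|_\infty<\infty$. With $N(u)-N(u_i)=a(u-u_i)$ we have
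\begin{align*}
(u-u_i)+T_i\bigl(a(u-u_i)\bigr)&=(T-T_i)(z-N(u)),\\
(p-p_i)+T_i\bigl(N'(u_i)(p-p_i)\bigr)&=X-X_i+(T-T_i)b-T_i\bigl(u-u_i+(N'(u)-N'(u_i))p\bigr).
\end{align*}
By~\eqref{fe} and~\eqref{res}, $2^{\lambda i}\|p-p_i\|_\infty$ is bounded uniformly in $i$ and $z$. Finally, $p=X+Tb$ is bounded in $C^\lambda(\overline\Omega)$, which bounds $2^{\lambda i}\|R_ip-p\|_\infty$. Since $R_i$ has norm one on $L^\infty$, the claim follows.\qed

\subsection{Proof of Proposition~\ref{prop:occ}}\label{app:occ}

We compare mollified occupation densities at consecutive scales. For $j\ge0$ set
\[
\ell\coloneqq2^{-j},\qquad\omega_j\coloneqq\ell^{5/4},\qquad
\chi_j(t)\coloneqq\omega_j^{-1}\max\{0,1-|t|/\omega_j\},\qquad\psi_j\coloneqq\chi_{j+1}-\chi_j .
\]
The function $\psi_j$ is supported in $[-\omega_j,\omega_j]$, has integral zero, and is $C\omega_j^{-2}$-Lipschitz. Its Fourier transform is integrable, and $|\hat\psi_j(y)|\le2\min\{1,\omega_j|y|\}\le2|\omega_jy|^{1/4}$.

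\begin{lemma}\label{lem:moment}
Let $Q\subset\Omega$ be a cube of side $\ell$ with $\dist(Q,\partial\Omega)\ge\ell$. Let $P$ be a deterministic affine function, and let $n$ be even. Then
\[
\mathbb E\Bigl(\int_Q\psi_j(X+P)\,dx\Bigr)^n\le C_n\,\ell^{(d-H+1/16)n},
\]
with $C_n$ independent of $j$, $Q$ and $P$.
\end{lemma}

\begin{proof}
We first prove local nondeterminism. Suppose that the open ball of radius $s$ about $x$ lies in $\Omega$ and contains none of the points $x_1,\dots,x_k$. Let $\varphi$ be a rescaled smooth bump supported in this ball with $\varphi(x)=1$, so that $\|\Delta\varphi\|_2=Cs^{-H}$. The covariance of $X(x')$ and $\xi(-\Delta\varphi)$ is $\sigma\varphi(x')$. So every combination $X(x)-\sum_lc_lX(x_l)$ has covariance $\sigma$ with $\xi(-\Delta\varphi)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lnd}
\Var\bigl(X(x)\mid X(x_1),\dots,X(x_k)\bigr)\ge c\,s^{2H}.
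\end{equation}

For distinct $x_1,\dots,x_n\in Q$ let $\Sigma$ be the covariance matrix of $(X(x_l))_l$, and put
\[
a_l\coloneqq\min\Bigl\{1,\min_{k<l}\frac{|x_l-x_k|}{\ell}\Bigr\},\qquad
a_l'\coloneqq\min\Bigl\{1,\min_{k>l}\frac{|x_l-x_k|}{\ell}\Bigr\}.
\]
The determinant of $\Sigma$ is the product of the successive conditional variances. The number $1/(\Sigma^{-1})_{ll}$ is the variance of $X(x_l)$ given all the other values. Since $\min\{a_l,a_l'\}\ge a_la_l'$, \eqref{lnd} yields
\[
\det\Sigma\ge c^n\prod_l(\ell a_l)^{2H},\qquad(\Sigma^{-1})_{ll}\le C(\ell a_la_l')^{-2H}.
\]
By Fourier inversion, in which $P$ contributes only a phase, the moment is at most
\[
C_n\,\omega_j^{n/4}\int_{Q^n}\int_{\rr^n}\prod_l|y_l|^{1/4}\,e^{-y^\top\Sigma y/2}\,dy\,dx .
\]
H\"older's inequality for the law $\mathcal N(0,\Sigma^{-1})$ bounds the inner integral by $C_n(\det\Sigma)^{-1/2}\prod_l(\Sigma^{-1})_{ll}^{1/8}$. The moment is therefore at most
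\[
C_n\,\omega_j^{n/4}\ell^{-5Hn/4}\int_{Q^n}\prod_la_l^{-5H/4}(a_l')^{-H/4}\,dx
\le C_n\,\omega_j^{n/4}\ell^{-5Hn/4}\int_{Q^n}\prod_la_l^{-3H/2}\,dx .
\]
Here we used H\"older's inequality with exponents $6/5$ and $6$, and the symmetry that reverses the order of the points. Since $3H/2<d$, integrating in the order $x_n,\dots,x_1$ bounds the last integral by $C_n\ell^{dn}$. Finally, $(\omega_j\ell^{-H})^{1/4}\le\ell^{1/16}$ because $H\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:occ}]
For large $j$, the set $U$ is a union of dyadic cubes $Q$ of side $\ell$ with $\dist(Q,\partial\Omega)\ge\ell$. Denote their centers by $x_Q$. Let $\mathcal P_Q$ be the set of affine functions $c_0+c\cdot(x-x_Q)$ whose coefficients lie in $\ell^2\mathbb Z\cap[-\ell^{-1},\ell^{-1}]$. There are at most $C\ell^{-15}$ pairs $(Q,P)$ with $P\in\mathcal P_Q$. Apply Lemma~\ref{lem:moment} with $n=1024$, Markov's inequality and the Borel--Cantelli lemma. Almost surely, for all large $j$ and all these pairs,
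\begin{equation}\label{net}
\Bigl|\int_Q\psi_j(X+P)\,dx\Bigr|\le\ell^{d-H+3/64}.
\end{equation}
Fix such a realization with $X\in C^{H-1/64}(\overline\Omega)$, and fix $A$. From here on, constants and the meaning of ``large $j$'' may depend on both, but not on $q\in\mathcal Q_A$. Define
\[
I_j\coloneqq\sup_{q\in\mathcal Q_A}\int_U\chi_j(X+q)\,dx\le\frac{|U|}{\omega_j}.
\]
The class $\mathcal Q_A$ is invariant under adding constants, and $\chi_j\ge1/(2\omega_j)$ on an interval of length $\omega_j$. Covering $[-\delta,\delta]$ by such intervals gives
\begin{equation}\label{slab}
|\{x\in U:|X+q|\le\delta\}|\le6\delta I_j\qquad\text{for all }\delta\ge\omega_j,\ q\in\mathcal Q_A .
\end{equation}
It thus suffices to show that $(I_j)$ is bounded.

Fix $q\in\mathcal Q_A$ and a large $j$. Call $Q$ \emph{active} if $|X+q|\le\omega_j$ somewhere on $Q$. Only active cubes contribute to $\int_U\psi_j(X+q)\,dx$. On an active cube, $|X+q|\le C\ell^{H-1/64}$ everywhere. By~\eqref{slab}, there are at most $C\ell^{H-1/64-d}I_j$ active cubes.

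On an active cube we also have $|q(x_Q)|+|\nabla q(x_Q)|\le C$. Rounding the first-order Taylor polynomial of $q$ gives $P_Q\in\mathcal P_Q$ with $|q-P_Q|\le C\ell^{3/2}\le\omega_j$ on $Q$. The difference $\psi_j(X+q)-\psi_j(X+P_Q)$ is bounded by $C\omega_j^{-2}\ell^{3/2}$, and it vanishes unless $|X+q|\le2\omega_j$. By~\eqref{slab} and~\eqref{net},
\[
\int_U\psi_j(X+q)\,dx\le C\omega_j^{-1}\ell^{3/2}I_j+C\ell^{H-1/64-d}I_j\,\ell^{d-H+3/64}\le C\ell^{1/32}I_j .
\]
Taking the supremum over $q$ yields $I_{j+1}\le(1+C2^{-j/32})I_j$ for all large $j$. The product of these factors converges, so $(I_j)$ is bounded.
\end{proof}

\end{document}
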